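# LEARNING WHERE TO EXPLORE: THE FINITE-HORIZON PRICE OF HETEROGENEOUS FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Graves–Lai constant $C$ of a structured bandit prices exploration as if the learner already knew its cheapest information source. We ask what multiple of $(1+C)\log T$ one policy can guarantee on every instance and at every horizon. Each arm releases one bit through a known randomized-response channel with noise level $v_i\ge1$, and success probabilities are bounded away from zero and one. For ordered admission, graph-unimodal and Lipschitz bandits with $K$ arms, we obtain regret $O(Kv_s^2(1+C)\log KT)$, where $s$ is the optimal arm. All other channels enter only through $C$. For ordered admission, the exponent two cannot be lowered. With fixed scales, a sufficiently wide probability range and two noise levels $1$ and $\kappa$, we determine the whole trade-off between well and poorly observed optima, up to logarithms. The best uniform multiple has exponent $0$, $1/2$, $2/3$ or $1$ in $\kappa$, according to where the weak arms sit. Finally, we drop unimodality. On any partial order of width $w$ with noise levels at most $\kappa$, an efficient policy attains the multiple $\widetilde O(w+\sqrt{w\kappa})$, with $K$ appearing only in logarithms. This rate is optimal in the worst case over such orders and channels.

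## 1 INTRODUCTION

When feedback quality varies across actions, the best place to learn about an arm may be another arm. Anonymous (2026) makes this precise for ordered admission bandits, in which known scales increase, unknown survival probabilities decrease, and their product is unimodal. That paper computes the Graves–Lai constant in closed form. The constant stays bounded as a neighbor of the optimum becomes arbitrarily noisy, because a remote arm can replace that neighbor.

However, the constant describes a limit in which the instance and channels are fixed first. Identifying the source costs nothing in that limit, although it can dominate at a finite horizon. On the four-arm example of that paper, the constant is $7.00$, while the reported regret of its tracking policy is $146.8\log T$ at $T=10^5$. Asymptotic theory cannot tell whether such a gap comes from the policy or from the problem.

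We study guarantees that hold uniformly over instances and horizons, with explicit dependence on the channels. Two difficulties arise. The regret paid for querying a source is itself unknown. In addition, the allocation program treats the optimal arm as known exactly, which takes a long time to become true when its channel is weak. Our main contributions, for known one-bit channels and probabilities bounded away from zero and one, are:

- **Only the optimum's channel needs to matter.** We prove a finite-horizon bound for arbitrary structures. For ordered admission, graph-unimodal and Lipschitz bandits, it depends on the suboptimal arms' channels only through the Graves–Lai constant (Theorem 1).
- **The remaining price is unavoidable and has four regimes.** For ordered admission with fixed scales, a sufficiently wide probability range and two noise levels, three inequalities characterize the attainable guarantees up to logarithms (Theorem 2). For the channel pattern of the example above, with privacy parameter $\epsilon$, the best uniform multiple is $\widetilde\Theta(\epsilon^{-4/3})$.
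- **Order alone obeys a square-root law.** On a partial order of width $w$ with noise levels at most $\kappa$, the worst-case multiple is $\widetilde\Theta(w+\sqrt{w\kappa})$ (Theorem 3). The case $w=1$ is posted pricing on a finite menu with price-dependent noise.

## 2 RELATED WORK

**Structured exploration.** The lower bound of Graves & Lai (1997) is approached asymptotically by Combes et al. (2017) and Degenne et al. (2020). It is explicit for unimodal bandits (Combes & Proutiere, 2014), Lipschitz bandits (Magureanu et al., 2014) and rate adaptation (Combes et al., 2014). The closest finite-horizon results are those of Jun & Zhang (2020), for finite classes, and Wagenmaker & Foster (2023), who identify learning the allocation as a separate cost. Both add problem-dependent terms to a Graves–Lai term. We bound the entire regret by a multiple of $1+C$ and determine how that multiple must depend on the channels.

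**Heterogeneous observations.** Arm-dependent noise appears in corrupt bandits (Gajane et al., 2018), heteroscedastic bandits (Kirschner & Krause, 2018) and Gaussian side observations, for which Wu et al. (2015) give finite-time lower bounds. Bhat et al. (2026) let the learner select among data sources of unknown quality, whereas our channels are tied to the arms. We take the admission model and its closed-form constant from Anonymous (2026). Without unimodality, it is a finite-menu version of the pricing problem of Kleinberg & Leighton (2003).

**Trade-offs and techniques.** Lattimore (2015) determines which worst-case regrets are jointly attainable for different optimal arms. Theorem 2 has the same form, with instance-dependent regret in place of worst-case regret. Its four exponents also occur in partial monitoring (Bartók et al., 2014), where they are powers of the horizon. Our first policy uses the cost-balancing idea of Charikar et al. (2002) and Abbasi-Yadkori et al. (2020). The second borrows the leader–challenger rule of Kalyanakrishnan et al. (2012), inverse-cost sampling from Pitt (1985), and two-hop labels from Cohen et al. (2003).

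## 3 METHOD

We define the model, state the attainable guarantees, and describe the policies that attain them. Appendix A contains all proofs.

### 3.1 Problem statement

**Protocol.** Arm $i\in[K]$, $K\ge2$, has a known scale $r_i\in(0,1]$, with $\max_ir_i=1$. Its unknown probability is $p_i$ and its utility is $\mu_i(p)=r_ip_i$. A pull releases an independent bit with mean
$$\tfrac12+(p_i-\tfrac12)/\sqrt{v_i},$$
where the *noise level* $v_i\ge1$ is known. An unperturbed bit has $v_i=1$. Randomized response with parameter $\epsilon$ has $v_i=\coth^2(\epsilon/2)$, which is about $4/\epsilon^2$ for small $\epsilon$. By Pinsker's inequality and the $\chi^2$ bound, the divergence between released laws satisfies
$$\frac{2(x-y)^2}{v_i}\le d_i(x,y)\le\frac{(x-y)^2}{v_i\,y(1-y)}.\tag{1}$$

A *structure* is a known set $\Theta\subset(0,1)^K$ of instances with unique optimal arms. Write $s=s(p)$ for the optimum, $\mu^*(p)$ for its utility, and $\Delta_i=\mu^*-\mu_i$. The regret is $\mathrm{Reg}_T(p)=\sum_i\Delta_i\mathbb E_pN_i(T)$, where $N_i$ counts pulls.

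Guarantees are required on $\mathcal P=\Theta\cap[\ell,u]^K$, for known $0<\ell<u<1$. We exclude the trivial case in which all of $\mathcal P$ shares one optimum.

**Benchmark.** The Graves–Lai constant of $\Theta$ is
$$C(p)=\inf_{\eta\ge0}\Big\{\sum_{i\ne s}\eta_i\Delta_i:\ \sum_{i\ne s}\eta_id_i(p_i,q_i)\ge1\ \text{ for all }q\in\Theta\text{ with }q_s=p_s,\ s(q)\ne s\Big\}.\tag{2}$$
Since it can vanish, we compare regret with $1+C(p)$.

**Structures.** In *ordered admission*, $r_1<\dots<r_K$ and $p_1\ge\dots\ge p_K$, and utility strictly increases up to $s$ and strictly decreases afterwards. With $t_\pm=\mu^*/r_{s\pm1}$, Theorem 1 of Anonymous (2026) gives
$$C(p)=\min_{i<s:\,p_i<t_-}\frac{\Delta_i}{d_i(p_i,t_-)}+\frac{\Delta_{s+1}}{d_{s+1}(p_{s+1},t_+)}.\tag{3}$$
The first term is absent if $s=1$ or $t_-\ge1$, and the second is absent if $s=K$. We also consider three other structures:

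- *Graph-unimodal:* $r\equiv1$, and each suboptimal vertex of a known graph has a strictly better neighbor.
- *Lipschitz:* $r\equiv1$, and $|p_i-p_j|\le\operatorname{dist}(i,j)$ for a known metric.
- *Partially ordered:* $i\prec j$ implies $r_i<r_j$ and $p_i\ge p_j$. The *width* is the size of the largest antichain.

### 3.2 Only the optimum's channel needs to matter

For any structure, define
$$G(p)=\sup_{q\in\mathcal P:\,s(q)\ne s}\ \min\Big\{\frac1{|p_s-q_s|},\ \min_{i\ne s}\frac{v_i(\Delta_i+|p_i-q_i|)}{(p_i-q_i)^2}\Big\},\tag{4}$$
with division by zero read as $+\infty$. Each alternative is charged the cost of its cheapest source, and the optimal arm is charged as if its channel were unperturbed. The value is positive. It is finite because an alternative with optimum $j$ has $|p_s-q_s|+|p_j-q_j|\ge\Delta_j$.

**Theorem 1 (Any structure, any noise levels).** *There is a policy such that, for all $p\in\mathcal P$ and $T\ge1$,*
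$$\mathrm{Reg}_T(p)\le32K\,v_s^2\,G(p)\log(2KT)+1 .$$

**Corollary 1.** *For ordered admission, graph-unimodal and Lipschitz bandits, this policy satisfies*
$$\mathrm{Reg}_T(p)\le c(\ell,u)\,K\,v_s^2\,(1+C(p))\log(2KT).$$

In particular, a well observed optimum incurs no extra transient from weak channels elsewhere. The policy knows neither the horizon nor whether the optimum is well observed.

### 3.3 The trade-off and its four regimes

Consider ordered admission in which each arm is *strong* ($v_i=1$) or *weak* ($v_i=\kappa>1$). Given $\alpha_S,\alpha_W\ge1$, let $\alpha(p)$ equal $\alpha_S$ when $s(p)$ is strong and $\alpha_W$ when it is weak. Each constraint below *applies* when the channels contain its pattern.

| | Channel pattern | Constraint |
|---|---|---|
| (I) | A strong arm lies somewhere between two weak arms | $\alpha_W\ge\kappa$ |
| (II) | Some arm is weak, and two adjacent arms are strong | $\alpha_S^2\alpha_W\ge\kappa^2$ |
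| (III) | A weak arm lies somewhere between two strong arms | $\alpha_S\alpha_W\ge\kappa$ |

**Theorem 2 (Three constraints).** *For ordered admission with two noise levels, there is a constant $c=c(K,r,\ell,u)$ with the following properties.*

*(a) If every applicable constraint holds, then one policy satisfies*
$$\mathrm{Reg}_T(p)\le c\,\alpha(p)(1+C(p))\log T\qquad\text{for all }p\in\mathcal P,\ T\ge2 .$$

*(b) Let $\ell\le ur_1^2/4$. Suppose that at some horizon $T\ge c\kappa^4$, a policy satisfies $\mathrm{Reg}_T(p)\le\alpha(p)(1+C(p))$ for all $p\in\mathcal P$. Then every applicable constraint holds with its right side divided by $c$.*

Define the *price* of the channels by
$$\Pi=\inf_{\text{policies}}\ \sup_{p\in\mathcal P,\ T\ge2}\frac{\mathrm{Reg}_T(p)}{(1+C(p))\log T}.$$

**Corollary 2 (Four regimes).** *Fix $K$, $r$, the channel pattern and $\ell\le ur_1^2/4$. Let $\gamma$ be $1$, $2/3$ or $1/2$ when the first applicable constraint is (I), (II) or (III), respectively. Let $\gamma=0$ when none applies. As $\kappa\to\infty$, we have $\Pi=O(\kappa^\gamma)$, and $\Pi=\Omega(\kappa^\gamma/\log\kappa)$ if $\gamma>0$.*

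This follows by taking $\alpha_S=\alpha_W$, with $T=\lceil c\kappa^4\rceil$ in (b). Three arms exhibit every regime: the patterns WSW, WSS, SWS and WWS have exponents $1$, $2/3$, $1/2$ and $0$.

Constraint (II) also shows that the exponent in Corollary 1 is optimal. Under that pattern, a constant multiple of $(1+C)\log T$ on strong optima forces a multiple $\Omega(\kappa^2/\log^3\kappa)$ on weak optima.

**Why two thirds appears.** Take the pattern WSS and two instances whose utilities differ from a common level by $(D,0,-g)$ and $(-D,0,g)$, with $g\le D$. Their constants have orders $1/D$ and $1/g$, and neither involves $\kappa$. Separating them through the weak arm costs $\kappa/D$ in the second instance. Separating them through the third arm costs $D/g^2$ in the first. With $x=D/g$, the learner must accept a multiple $\kappa/x$ or a multiple $x^2$. The two coincide at $\kappa^{2/3}$.

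### 3.4 From regret budgets to a learning policy

Before round $t$, let $N_i$ be the count of arm $i$ and $z_i$ its empirical released mean. Put $L_t=2\log(2Kt)$ and $\widehat p_i=\frac12+\sqrt{v_i}(z_i-\frac12)$, and form
$$[\underline p_i,\overline p_i]=\big[\widehat p_i-\sqrt{v_iL_t/N_i},\ \widehat p_i+\sqrt{v_iL_t/N_i}\big]\cap[\ell,u].$$
An unplayed arm receives $[\ell,u]$. Let $\mathcal P_t$ be the instances of $\mathcal P$ in all these intervals. Both policies act arbitrarily if a confidence set they use is empty.

**Budget balancing.** Given a budget $B:\mathcal P\to(0,\infty)$, play
$$A_t\in\arg\min_i\ (N_i+1)\sup_{q\in\mathcal P_t}\frac{\Delta_i(q)}{B(q)}.\tag{5}$$
Theorem 1 uses $B=v_s^2G$, and Theorem 2 uses a budget proportional to $\alpha(1+C)$. The rule can overspend only when every arm is too expensive under some plausible instance. The proofs show that such configurations do not exist. We make no claim about the cost of computing the supremum.

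### 3.5 Order without unimodality

For partial orders, an efficient policy removes the factor $K$. It relies on the fact that, along a chain of comparable noise, moving a source toward the competitor it excludes loses at most a constant factor in information per unit of regret. A short list of sources therefore suffices for each competitor.

**Hubs.** Let the width be $w$ and let all $v_i\le\kappa$. Partition the arms into $w$ chains (Dilworth, 1950), and split each chain according to $\lfloor\log_2v_i\rfloor$. Number the positions in each resulting chain $1,2,\dots$ in increasing order. For an arm $j$ and each chain containing an arm $\preceq j$, let $y$ be the last position of such an arm. The set $H(j)$ contains the arms at the positive positions $2^k\lfloor y/2^k\rfloor$, $k\ge0$, of these chains. Thus
$$|H(j)|\le f:=w(1+\log_2\kappa)(1+\log_2K).$$

**Algorithm 1 (Hub sampling, parameter $\lambda\ge1$).** At each round $t$:

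1. Compute $U_j=r_j\min_{h\preceq j}\overline p_h$. Let $j_1,j_2$ be the arms with the largest and second largest values.
2. If $r_{j_1}\underline p_{j_1}\ge U_{j_2}$, play $j_1$ and end the round.
3. Set $e_h=\sqrt{8v_hL_t/(N_h+1)}$ and the estimated cost $D_h=(U_{j_1}-r_h\underline p_h)_++e_h$.
4. Set $m_h=\mathbf 1\{h\in H(j_1)\cup H(j_2)\}+\lambda\mathbf 1\{h=j_1\}$. Play $h$ with probability proportional to $m_h/D_h$.

**Theorem 3 (Square-root law).** *Let $C$ be the constant of the partially ordered structure.*

*(a) For every order of width $w$ and all noise levels in $[1,\kappa]$, Algorithm 1 satisfies, for all $p\in\mathcal P$ and $T\ge1$,*
$$\mathrm{Reg}_T(p)\le c(\ell,u)\Big(w+\lambda+\frac{wv_s}{\lambda}\Big)(1+C(p))\log^5(2K\kappa T).$$
*For $\lambda=\sqrt{w\kappa}$, the first parenthesis is at most $w+2\sqrt{w\kappa}$.*

*(b) Let $[\ell,u]\supseteq[1/4,5/8]$. There is an absolute constant $c$ such that, for all $w,\kappa\ge1$, some order of width $w$, with at most $2w+1$ arms and suitable scales and noise levels in $[1,\kappa]$, has the following property. For every policy and every $T\ge c(w+\kappa)^3$, some $p\in\mathcal P$ satisfies*
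$$\mathrm{Reg}_T(p)\ge c^{-1}(w+\sqrt{w\kappa})(1+C(p)).$$

## 4 THE FOUR-ARM INSTANCE

The main example of Anonymous (2026) uses randomized response with parameter $\epsilon$ on arm 2 only. Its pattern is SWSS, with $\kappa\asymp\epsilon^{-2}$. After normalization $r_1=.4$, so its box $[.02,.98]$ meets the condition of Theorem 2(b).

**The dependence on $\epsilon$ can be removed on that instance.** Its optimum is the strong arm 3, and its constant stays bounded as $\epsilon\downarrow0$. Corollary 1 gives regret $O(\log T)$ at all horizons, uniformly in $\epsilon$. This is a statement about scaling. Our constants are not optimized and do not predict regret at $T=10^5$.

**It cannot be removed on all instances with those channels.** Constraint (II) applies and (I) does not, so the price is $\widetilde\Theta(\epsilon^{-4/3})$. Moreover, for fixed $A\ge1$, no policy satisfies $\mathrm{Reg}_T\le A(1+C)\log T$ throughout $\mathcal P$ at any horizon between $c\kappa^4$ and $\exp(c'\kappa^{2/3}/A)$, where $c'>0$ does not depend on $\kappa$.

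## 5 CONCLUSION

The Graves–Lai constant prices the use of an information source, and the multiples obtained here price finding it. In ordered admission with two noise levels, the second cost is determined by the placement of the weak arms. Under order alone, its worst case is determined by the width and the largest noise level. It remains open to obtain the full trade-off for more than two levels, to close the logarithmic gaps, and to combine these guarantees with the exact limiting constant.

## REFERENCES

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

Anonymous. Exploration under heterogeneous feedback: Exact geometry of ordered admission bandits. Submitted to ICLR 2027, 2026.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

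A. Bhat, H. Luo, and A. Saha. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.

M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 64(4), 2002.

E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 32(5), 2003.

R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*, 2014.

R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi. Optimal rate sampling in 802.11 systems. In *IEEE INFOCOM*, 2014.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NeurIPS*, 2017.

R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. In *ICML*, 2020.

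R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1), 1950.

P. Gajane, T. Urvoy, and E. Kaufmann. Corrupt bandits for preserving local privacy. In *ALT*, 2018.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

K.-S. Jun and C. Zhang. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. In *NeurIPS*, 2020.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. In *COLT*, 2018.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

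T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

S. Magureanu, R. Combes, and A. Proutiere. Lipschitz bandits: Regret lower bounds and optimal algorithms. In *COLT*, 2014.

L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023.

Y. Wu, A. György, and C. Szepesvári. Online learning with Gaussian payoffs and side observations. In *NeurIPS*, 2015.

## A PROOFS AND ASSUMPTIONS

### A.1 Traps and the proof of Theorem 1

Call a round *good* if every $p_i$ lies in its interval. By Hoeffding's inequality and a union bound over arms and counts, round $t$ fails to be good with probability at most $2Kt\,e^{-2L_t}=(2Kt)^{-3}$. All such rounds together contribute at most one to regret. Interval $i$ has length at most $\sqrt{8v_iL_t/(N_i+1)}$.

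A *$\rho$-trap* for a budget $B$ consists of members $q^1,\dots,q^K\in\mathcal P$ and numbers $e_1,\dots,e_K\in(0,1]$ such that
$$|q^j_i-q^k_i|\le e_i,\qquad \rho\,B(q^i)\,e_i^2<v_i\Delta_i(q^i)\qquad\text{for all }i,j,k.\tag{6}$$
In particular, $s(q^i)\ne i$. A *mode* of the trap is an arm that is optimal for some member.

**Lemma 1.** *If no $\rho$-trap exists, policy (5) has $\mathrm{Reg}_T(p)\le8K\rho L_TB(p)+1$.*

*Proof.* Suppose every index exceeds $8\rho L_t$. For each $i$, choose $q^i\in\mathcal P_t$ with $(N_i+1)\Delta_i(q^i)>8\rho L_tB(q^i)$. These form a trap with $e_i=\min\{1,\sqrt{8v_iL_t/(N_i+1)}\}$.

Hence the chosen index is at most $8\rho L_T$ in every good round. At the last good round in which $i$ is played, this gives $(N_i+1)\Delta_i(p)\le8\rho L_TB(p)$. All later pulls of $i$ occur in rounds that are not good. Sum over arms. □

Since $r_i\le1$, the utility of arm $i$ varies by at most $e_i$ across a trap. Therefore, for any member $q$,
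$$\Delta_i(q^i)\le\Delta_i(q)+e_i+h,\qquad\text{where }h=(\mu^*(q^i)-\mu^*(q))_+\le e_{s(q^i)}.\tag{7}$$

**Proof of Theorem 1.** By Lemma 1, it suffices to exclude a $2$-trap for $B=v_s^2G$. Suppose one exists. Let the mode $j$ maximize $e_j/v_j$ among modes, and call the maximum $\phi$.

Put $k=s(q^j)$. Applying (7) to a member with optimum $j$ gives $\Delta_j(q^j)\le\phi(v_j+v_k)$. Then (6) gives
$$v_kG(q^j)<\frac{v_j+v_k}{2\phi v_jv_k}\le\frac1\phi .$$
Let $q$ minimize $v_{s(q)}G(q)$ among the members, and put $b=s(q)$. Then $\phi v_bG(q)<1$, so $e_b<1/G(q)$.

Apply definition (4) at $q$ to the alternative $q^b$. The first entry of the minimum exceeds $G(q)$, so the entry of some $i\ne b$ is at most $G(q)$. Since $(\Delta+x)/x^2$ decreases in $x>0$,
$$v_i(\Delta_i(q)+e_i)/e_i^2\le G(q).$$
In particular $v_i/e_i\le G(q)$, and hence $v_i/e_i^2\le G(q)^2$.

Put $m=s(q^i)$. By (6), (7) and $e_m\le\phi v_m$,
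$$2v_m^2G(q^i)<G(q)+\phi v_mG(q)^2\le2v_mG(q).$$
Thus $v_mG(q^i)<G(q)\le v_bG(q)$, contradicting the choice of $q$. □

### A.2 Witnesses and the proof of Corollary 1

Set
$$\bar u=\frac{1+u}2,\qquad c_0=\frac2{\ell^3(1-u)},\qquad F(p)=c_0(1+C(p)).$$
Every $p\in\mathcal P$ has $\mu^*\ge\ell$. For an arm $j$, let $t_j=\mu^*/r_j\ge\ell$. Then
$$\begin{aligned}t_j\le\bar u&\ \Longrightarrow\ d_i(p_i,t_j)\le c_0(\mu^*-r_jp_i)^2/v_i\quad\text{for all }i,\\ t_j>\bar u&\ \Longrightarrow\ \mu^*-r_ju\ge1/c_0 .\end{aligned}\tag{8}$$
The first line follows from (1), because $r_j\ge\ell$ and $t_j(1-t_j)\ge\ell(1-u)/2$. The second follows from $\mu^*(1-u/t_j)\ge\ell(1-u)/2$.

A pair $(i,g)$ is a *witness* for $p$ against $q$ if
$$0<g\le\Delta_i(p),\qquad v_i\Delta_i(p)\le g^2F(p),\qquad g\le|p_s-q_s|+|p_i-q_i|.\tag{9}$$
Every witness satisfies $F(p)\ge v_i/g\ge1/\Delta_i(p)$.

**Lemma 2.** *In ordered admission, let $p\in\mathcal P$ and $\chi=\ell\min_k(r_{k+1}-r_k)$.*

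1. *If $s<K$, then $(s+1,\Delta_{s+1})$ is a witness against every $q\in\mathcal P$ with $s(q)>s$.*
2. *If $s>1$ and $t_-\le\bar u$, let $i$ attain the minimum in (3) and put $g=\mu^*-r_{s-1}p_i$. Then $g\le\Delta_{s-1}$, and $(i,g)$ is a witness against every $q\in\mathcal P$ with $s(q)<s$. If $i\le s-2$, then $\Delta_i\ge\chi$.*
3. *If $s>1$ and $t_->\bar u$, then $\Delta_{s-1}\ge1/F(p)$, and $|p_s-q_s|\ge1/F(p)$ for every $q\in\mathcal P$ with $s(q)<s$.*
4. *For every $j\ne s$, we have $F(p)\ge1/\Delta_j$.*

*Proof.* In parts 1 and 2, the middle inequality of (9) follows from (3) and (8). An optimum to the right forces $r_sq_s<r_{s+1}q_{s+1}$. An optimum to the left forces $r_sq_s<r_{s-1}q_{s-1}\le r_{s-1}q_i$. These give the last inequality of (9).

In part 2, $t_->p_i\ge p_{s-1}$ gives $0<g\le\Delta_{s-1}\le\Delta_i$. The final claim follows from $\Delta_i=g+(r_{s-1}-r_i)p_i$.

Part 3 follows from the second line of (8), because $r_{s-1}p_{s-1}$ and $r_sq_s$ are both at most $r_{s-1}u$. Parts 1–3 give part 4 for the neighbors of $s$, and unimodality extends it to all arms. □

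**Proof of Corollary 1.** We show $G\le6F$. Suppose $(i,g)$ is a witness against $q$. If $|p_s-q_s|\ge g/2$, the first entry in (4) is at most $2F$. Otherwise $|p_i-q_i|\ge g/2$, and the entry of $i$ is at most $4v_i\Delta_i/g^2+2v_i/g\le6F$. Lemma 2 therefore settles ordered admission. For the other structures, we find a witness against each $q$ with $s(q)\ne s$.

In a graph-unimodal bandit, $s$ has a neighbor $i$ with $q_i>q_s$. Raising only $p_i$ slightly above $p_s$ preserves unimodality, so $C(p)\ge\Delta_i/d_i(p_i,p_s)$. By (1), $(i,\Delta_i)$ is a witness.

In a Lipschitz bandit, put $j=s(q)$ and $g_i=p_s-\operatorname{dist}(i,j)-p_i\le\Delta_i$. For small $\zeta>0$, the vector with coordinates $\max\{p_i,p_i+g_i+\zeta\}$ is an alternative in (2). Letting $\zeta\downarrow0$ and using (1), every feasible $\eta$ satisfies $\sum_{i:g_i>0}\eta_ic_0g_i^2/v_i\ge1$. Hence some $i$ has $g_i>0$ and $v_i\Delta_i/g_i^2\le c_0C(p)$. Since $q_i\ge q_j-\operatorname{dist}(i,j)>q_s-\operatorname{dist}(i,j)$, the pair $(i,g_i)$ is a witness. □

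### A.3 Sufficiency of the three constraints

We prove Theorem 2(a). Take $B=\alpha F$ and $\rho=14/\chi\ge14$. By Lemma 1, it suffices to derive a contradiction from a $\rho$-trap. By (6) and Lemma 2(4), every arm $j$ satisfies
$$\rho\,\alpha(q^j)\,e_j^2<v_j\Delta_j(q^j)^2 .\tag{10}$$

**A reference scale.** Let the member $\bar q$ have the largest optimal utility $V$, and put $a_0=s(\bar q)$. Call a mode $j$ *wide* if its utility is at least $V-2e_j$ in every member. The mode $a_0$ is wide. A wide mode has $\Delta_j(q^j)\le2e_j$, so it is weak by (10).

Let $a\ge a_0$ be the rightmost wide mode, and put $X=2e_a\le2$. The following facts hold in every member:

- The optimal utility lies in $[V-X,V]$, and $\Delta_a\le X$.
- Each mode $j$ has utility at least $V-X-e_j$, so $\Delta_j\le X+e_j$.

Consequently, every mode $j>a$ has $e_j<X$, since otherwise it would be wide.

**A member with a small budget.** Let $q$ minimize $B$ among the members whose optimum differs from $a$, and put $b=s(q)$. The member $q^a$ is eligible, so (6) and Lemma 2(4) give
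$$1\le XF(q),\qquad XB(q)<4\kappa/\rho .\tag{11}$$

Let $(i,g)$ be the witness of Lemma 2 for $q$ on the side of $b$ containing $a$. It exists also when $a<b$, because then $\mu^*(q)\le V\le r_{a_0}u\le r_{b-1}u$, so $t_-\le u$. Some member has optimum $a$, so $g\le e_b+e_i$. Also $g\le\Delta_a(q)\le X$, so $v_i\le XF(q)<\kappa$. Thus $i$ is strong.

If $e_i\ge g/2$, then (6), (7) and (9) give
$$\rho B(q^i)<\Big(6+\frac{4h}{\Delta_i(q)}\Big)F(q),\qquad h\le\min\{X,e_{s(q^i)}\}.\tag{12}$$

**Case 1: $b$ is weak.** By (11), $\alpha_W<\kappa$. Pattern (I) is therefore absent, so the weak arms form an interval containing $a_0$, $a$ and $b$. The neighbor of $b$ toward $a$ is weak and cannot be $i$. It follows that $i<a_0\le a<b$, and so $\Delta_i(q)\ge\chi$. Survival order in $\bar q$ gives
$$r_{b-1}\bar q_i\ge r_{a_0}\bar q_{a_0}=V\ge\mu^*(q)=r_{b-1}q_i+g .$$
Hence $e_i\ge g$. Since $6+8/\chi\le\rho$, inequality (12) yields $B(q^i)<F(q)\le B(q)$.

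By minimality, $q^i$ has optimum $a$. Arm $a+1$ is weak, and $\Delta_{a+1}(q^i)\le\Delta_b(q^i)\le X+e_b\le2X$. Lemma 2(1) now gives $B(q)>B(q^i)\ge\kappa/(2X)$, contradicting (11).

**Case 2: $b$ is strong.** Let $j$ maximize $e_j$ among the strong modes. If $s(q^j)$ were strong, (7) would give $\Delta_j(q^j)\le2e_j$, contrary to (10). So $s(q^j)$ is weak, and (10) gives $\sqrt{\rho\alpha_W}\,e_j<X+e_j$. Every strong mode $k$ therefore has
$$e_k\le Y:=2X/\sqrt{\rho\alpha_W}\le X .$$

Write $Z=XF(q)\ge1$. We claim that
$$g\le2Y\qquad\text{or}\qquad\rho\alpha_W<\big(12+8X/\Delta_i(q)\big)Z .\tag{13}$$
Suppose $g>2Y$. Then $e_b<g/2$, so $e_i\ge g/2$ and (12) applies. If $s(q^i)$ were strong, then $h\le Y<\Delta_i(q)$, and (12) would give $B(q^i)<B(q)$, contradicting minimality. Thus $s(q^i)$ is weak, and
$$B(q^i)\ge\alpha_W/\Delta_b(q^i)\ge\alpha_W/(2X).$$
Substituting this into (12) proves the claim.

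Both $X/g$ and $X/\Delta_i(q)$ are at most $Z$, so either branch of (13) implies $\rho\alpha_W\le20Z^2$. By (11), $Z<4\kappa/(\rho\alpha_S)$. Hence
$$\alpha_S^2\alpha_W\le320\kappa^2/\rho^3<\kappa^2 .$$
Pattern (II) is therefore absent. Since $a$ is weak, no two strong arms are adjacent. Thus $i\le b-2$, arm $b-1$ is weak, and pattern (III) is present.

Now $\Delta_i(q)\ge\chi$. The first branch of (13) gives $Z\ge X\chi/g^2\ge\chi\rho\alpha_W/32$, and the second gives $Z\ge\chi\rho\alpha_W/28$. Either way, (11) yields
$$\alpha_S\alpha_W\le128\kappa/(\chi\rho^2)<\kappa,$$
contradicting constraint (III). □

### A.4 Necessity of the three constraints

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For a bounded stopping time $\sigma$ and an event $E$ determined by time $\sigma$,
$$\sum_i\mathbb E_pN_i(\sigma)\,d_i(p_i,q_i)\ge\operatorname{kl}\big(\mathbb P_p(E),\mathbb P_q(E)\big),\tag{14}$$
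where $\operatorname{kl}$ is the Bernoulli divergence. The policy's random seed is included in the initial history.

**Lemma 3.** *Let $a=s(p)$ and let $n\ge1$ be an integer. Suppose $T\ge2n$ and $\mathrm{Reg}_T(p)\le\frac T4\min_{i\ne a}\Delta_i(p)$. Then*
$$\mathrm{Reg}_T(q)\ge\tfrac14n\Delta_a(q)e^{-2I},\qquad I=n\,d_a(p_a,q_a)+\sum_{i\ne a}\mathbb E_pN_i(T)\,d_i(p_i,q_i).$$

*Proof.* Stop at the $n$th pull of $a$, or at $T$ if it does not occur. Let $E=\{N_a(T)\ge n\}$. Markov's inequality for $T-N_a(T)$ gives $\mathbb P_p(E)\ge1/2$. By (14) and $\operatorname{kl}(x,y)\ge x\log(1/y)-\log2$, we get $\mathbb P_q(E)\ge e^{-2I}/4$. □

We now prove Theorem 2(b). Implied constants depend only on $(K,r,\ell,u)$. We may assume $\alpha_W\le\kappa^2$ for (II), and $\alpha_W\le\kappa$ for (I) and (III), since otherwise the constraint already holds.

**Base profiles.** Put $m=ur_1/2$. For arms $x<y$, define
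$$p_k=m/\sqrt{r_kr_x}\ \ (k<x),\qquad p_k=m/r_k\ \ (x\le k\le y),\qquad p_k=mr_y/r_k^2\ \ (k>y).$$
This vector is strictly decreasing and lies in $[ur_1^2/2,u/2]^K\subset(\ell,u)^K$. Its utility increases strictly up to $x$, equals $m$ on $[x,y]$, and then decreases strictly.

Fix a constant $D_0>0$ small enough that the perturbations below stay in $\mathcal P$ and leave every arm outside $[x,y]$ with a gap $\gtrsim1$. By (1) and (3), a neighbor with noise level $v$ and gap $\Delta$ bounds its side of $C$ by $v/\Delta$. Put $D=D_0/\kappa$. A neighbor outside $[x,y]$ then contributes $\lesssim\kappa\lesssim1/D$.

In each construction below, $n\lesssim\kappa^3$ and $\mathrm{Reg}_T(p)/\min_{i\ne a}\Delta_i(p)\lesssim\kappa^4$. Lemma 3 therefore applies once $c$ is large enough.

**Constraint (I).** Choose weak arms $a<b$ separated by a nonempty run of strong arms, and use the base profile on $[a,b]$. Give $(a,b)$ the utilities $(m+D,m-D)$ under $p$ and $(m-D,m+D)$ under $q$. Give each intermediate arm $k$ utility $m-\zeta k$ under $p$ and $m+\zeta k$ under $q$. Choose $0<\zeta<D/(2K)$ so small that these arms contribute at most one to $I$.

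Both optima are weak, and both instances have $1+C\lesssim1/D$. Hence $\mathbb E_pN_b(T)\lesssim\alpha_W/D^2\le\kappa/D^2$. With $n=\lceil\kappa/D^2\rceil$, inequality (1) gives $I\lesssim1$. Lemma 3 yields
$$\kappa/D\lesssim\mathrm{Reg}_T(q)\lesssim\alpha_W/D .$$

**Constraint (II).** There are three consecutive arms $a,k,b$, in increasing or decreasing order, with $a$ weak and $k,b$ strong. Use the base profile on them, and put $g=D/\sqrt{\alpha_W}$. Give them utilities $(m+D,m,m-g)$ under $p$ and $(m-D,m,m+g)$ under $q$.

Then $1+C(p)\lesssim1/D$ and $1+C(q)\lesssim1/g$. Hence $\mathbb E_pN_b(T)\lesssim\alpha_W/D^2=1/g^2$. With $n=\lceil\kappa/D^2\rceil$, we again have $I\lesssim1$, so
$$\kappa/D\lesssim\mathrm{Reg}_T(q)\lesssim\alpha_S\sqrt{\alpha_W}/D .$$

**Constraint (III).** Choose $i<a$ such that $a$ is weak and $i,a+1$ are strong. If arm $a+2$ exists and is weak, pattern (I) is present and its bound implies the claim. Assume otherwise, and put $g=D_0/\alpha_W$.

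Start from the base profile on $[a,a+1]$. Define $p$ by setting all coordinates $k\le a$ to $m/r_a+g$. Define $q$ from $p$ by lowering the coordinates $i,\dots,a$ to $m/r_a-g$. The optima are $a$ and $a+1$, respectively.

Using $i$ as the left source in (3) gives $1+C(p)\lesssim1/g$ and $1+C(q)\lesssim1/g^2$. Arms $i,\dots,a-1$ have gaps $\gtrsim1$ under $p$, so they contribute $\lesssim g^2\mathrm{Reg}_T(p)\lesssim g\alpha_W\lesssim1$ to $I$. With $n=\lceil\kappa/g^2\rceil$, Lemma 3 gives $\kappa/g\lesssim\alpha_S/g^2$. Thus $\kappa\lesssim\alpha_S\alpha_W$. □

### A.5 Regret of hub sampling

We prove Theorem 3(a). For an arm $i$ at position $x$ of its chain, let $H^+(i)$ contain the arms of that chain at positions $2^k\lceil x/2^k\rceil$, $0\le k\le\log_2K$, where these exist.

If $i\preceq j$, there is an arm $h\in H^+(i)\cap H(j)$ with $i\preceq h\preceq j$ and $v_h\le2v_i$. Indeed, let $y\ge x$ be the last position in that chain whose arm is $\preceq j$. Take the largest $k$ for which $[x,y]$ contains a multiple of $2^k$. This multiple is unique, so it equals both $2^k\lceil x/2^k\rceil$ and $2^k\lfloor y/2^k\rfloor$.

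Fix $p$, and write $F=F(p)$ and $\delta=1/(2F)$. Choose $\eta$ feasible in (2) with $\sum_i\eta_i\Delta_i\le1+C(p)$.

In a good round, $U_j\ge\mu_j$ and $D_h\ge\Delta_h$ for all arms. Step 2 then plays the optimum. In the remaining good rounds, write the sampling probabilities as $P(h)=m_h/(ZD_h)$, where $Z$ normalizes them. The conditional expected regret of such a round is at most
$$\big(2f+\lambda\mathbf 1\{j_1\ne s\}\big)/Z .\tag{15}$$
We divide these rounds into two types.

**Rounds with $j_1=s$ and $e_s>\delta/2$.** Here $D_s\le2e_s$, so $1/Z\le2P(s)e_s/\lambda$. If the $n$th pull of $s$ occurs in such a round, then $e_s\le\sqrt{8v_sL_T/n}$ and $n<32v_sL_T/\delta^2$. The sum of $e_s$ over these pulls is at most $32v_sL_T/\delta$. By (15), these rounds have total expected regret at most
$$256fv_sL_TF/\lambda .\tag{16}$$

**All other rounds.** Some $j\in\{j_1,j_2\}\setminus\{s\}$ satisfies
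$$U_j\ge\mu^*-\delta/2,\qquad U_{j_1}\le U_j+\delta .\tag{17}$$
If $j_1\ne s$, take $j=j_1$. Otherwise take $j=j_2$, and use $e_s\le\delta/2$ together with the failed test in step 2. Since $U_j\le r_ju$, the second line of (8) shows that $t_j\le\bar u$.

For $i\preceq j$, put $g_i=\mu^*-r_jp_i\le\Delta_i$. When $g_i>0$, define its efficiency $E_i=g_i^2/(v_i\Delta_i)$.

Raise every $p_i$ with $i\preceq j$ to $\max\{p_i,t_j+\zeta\}$. For small $\zeta>0$, this preserves the order and makes $j$ uniquely optimal. It leaves $p_s$ unchanged, because $s\prec j$ implies $t_j<p_s$. Letting $\zeta\downarrow0$ in (2) and using (8) gives $\sum_{i\preceq j:\,g_i>0}\eta_i\Delta_iE_i\ge1/c_0$.

Since $E_i\le g_i$, the terms with $g_i<\delta$ contribute at most $\delta(1+C(p))=1/(2c_0)$. Therefore
$$\sum_{i\preceq j:\,g_i\ge\delta}\eta_i\Delta_iE_i\ge\frac1{2c_0}.\tag{18}$$

Fix $i$ in this sum, and take $h\in H^+(i)\cap H(j)$ as above. We have $g_h\ge g_i$ and
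$$\Delta_h-g_h=(r_j-r_h)p_h\le(r_j-r_i)p_i=\Delta_i-g_i .$$
Thus $g_h/\Delta_h\ge g_i/\Delta_i$, and so $E_i\le2E_h$.

Next, $U_j\le r_j\overline p_h\le\mu^*-g_h+e_h$. Together with (17) and $g_h\ge\delta$, this gives $g_h\le2e_h$ and $U_{j_1}\le\mu^*+e_h$. Hence $D_h\le\Delta_h+3e_h$, and
$$E_hD_h\le\frac{g_h^2+3g_he_h}{v_h}\le\frac{10e_h^2}{v_h}\le\frac{80L_T}{N_h+1}.$$

Since $h\in H(j)$, we also have $1/Z\le P(h)D_h$. Dividing (18) by $Z$ now yields
$$\frac1Z\le320c_0L_T\sum_{i\ne s}\eta_i\Delta_i\sum_{h\in H^+(i)}\frac{P(h)}{N_h+1}.$$
For each $h$, the expected sum of $P(h)/(N_h+1)$ over rounds is at most $1+\log T$. By (15), these rounds have total expected regret at most
$$320(2f+\lambda)FL_T(1+\log_2K)(1+\log T).\tag{19}$$
Adding (16), (19) and the contribution of the rounds that are not good proves the bound. □

### A.6 Lower bounds for partial orders

We prove Theorem 3(b), with absolute implied constants. Both constructions have three layers, each entirely below the next: $w$ incomparable sources of scale $1/4$, incomparable middle arms of scale $1/2$, and one top arm $b$ of scale $1$. We always take $p_b=1/4$. The optimal utility is then at least $1/4$, so no source is optimal in an alternative of (2).

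**The case $w\le\kappa$.** Use one middle arm $a$, with $v_a=\kappa$, and make all other arms strong. Suppose $\mathrm{Reg}_T\le\alpha(1+C)$ on $\mathcal P$. We may assume $\alpha\le\kappa$. Put $g=\min\{1/8,w/\alpha\}$.

Under $p$, give $a$ and all sources probability $1/2+g$. Arm $a$ is optimal, and sampling $b$ shows that $1+C(p)\lesssim1/g$. Each source has gap at least $1/8$, so some source $i$ has $\mathbb E_pN_i(T)\lesssim\alpha/(gw)\le1/g^2$.

Obtain $q$ by lowering $i$ and $a$ to $1/2-g$. Now $b$ is optimal. Every alternative must raise $i$ above $1/2$, so $1+C(q)\lesssim1/g^2$.

Take $n=\lceil\kappa/g^2\rceil$. Since $g\ge1/(8\kappa)$, Lemma 3 applies for $T\ge c\kappa^3$, with $I\lesssim1$. It gives $\kappa/g\lesssim\alpha/g^2$, that is, $\alpha\gtrsim\min\{\kappa,\kappa w/\alpha\}$. Hence $\alpha\gtrsim\sqrt{w\kappa}\ge(w+\sqrt{w\kappa})/2$.

**The case $w>\kappa$.** Use $w$ middle arms, and make every arm strong. The reference instance gives the sources probability $5/8$ and the middle arms probability $3/8$. Define two families from it:

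- The instance $q^i$ lowers source $i$ to $3/8$. That source then excludes all middle arms, so $1+C(q^i)\lesssim1$.
- The instance $p^j$ raises middle arm $j$ to $5/8$, making it optimal. Here $1+C(p^j)\lesssim w$.

All gaps in these instances are at least $1/16$. Put $n=\lfloor w/2\rfloor$, and let $E$ be the event that arms other than $b$ are played more than $n$ times by round $T$. Stop just before the $(n+1)$st such pull, or at $T$ if it does not occur.

Under the reference instance, some source $i$ and some middle arm $j$ each have at most $1/2$ expected pulls by this time. Since $\operatorname{kl}(5/8,3/8)=\operatorname{kl}(3/8,5/8)<1/7$, inequality (14) and Pinsker's inequality give
$$|\mathbb P_{q^i}(E)-\mathbb P_{p^j}(E)|\le2/\sqrt{28}<1/2 .$$
Thus $\mathbb P_{q^i}(E)\ge1/4$ or $\mathbb P_{p^j}(E^c)\ge1/4$.

In the first case, $\mathrm{Reg}_T(q^i)\ge w/128$. In the second, $\mathrm{Reg}_T(p^j)\ge(T-n)/64\ge w^2/128$ for $T\ge w^2$. In both cases, the ratio of regret to $1+C$ is $\gtrsim w\ge(w+\sqrt{w\kappa})/2$. □
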